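# Short Pilots for Lasting Impact: In Unconfounded Linear Models, the Cost of Optimal Redesign Is Logarithmic in the Number of Candidate Graphs

Claude

*Autonomous unpublished manuscript*

**Problem definition.** A short experiment and a long observational record can forecast a program's long-term effect. They need not determine the causal graph that says how the program should be changed. We ask how large a follow-up pilot must be, if it records only short-term variables, to find the redesign that is best under the true graph.

**Methodology/results.** We study a linear structural model with $n$ short-term variables, a valid surrogate index, and sub-Gaussian errors of comparable scale. Pilot variants shift the equations by vectors of bounded Euclidean length. Existing data are assumed to estimate the covariance matrix and the index accurately.

With no hidden confounding and $M$ candidate graphs, one of them correct, $O(\varepsilon^{-2}\log M)$ participants in $O(\log M)$ cycles yield an $\varepsilon$-optimal redesign. This pilot size does not depend on $n$ or on the number of feasible redesigns, and it is optimal in the worst case.

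With no candidate list, and with hidden confounding confined to known clusters of at most $s$ variables, the minimax size is $ns/\varepsilon^2$ up to a logarithmic factor. This result needs neither faithfulness nor sparsity, but uses many cycles and exponential computation. With exact inputs, no confounding, and a coefficient matrix of norm bounded below one, $O(n/\varepsilon^2)$ participants, $O(\log(1/\varepsilon))$ cycles and polynomial time suffice.

**Managerial implications.** Under these assumptions, a policymaker can replace worst-case hedging across graphs with a nearly optimal choice, without waiting for another long-term outcome.

*Key words:* surrogates; long-term policy effects; Markov equivalence; adaptive experiments; program redesign

## 1. Introduction

Development programs are revised long before their final results are known. Uganda's Youth Opportunities Program raised earnings after four years, yet little of that gain remained after nine (Blattman et al. 2020). Someone designing its successor would want to know which early responses to strengthen: enrollment in training, business capital, hours worked, or a combination.

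Anderer, Kaynar and Mitrofanov (2026) give a framework for this decision. Their COMB-PC algorithm learns a set of candidate causal graphs from a short-term experiment and a long-term observational sample. They represent a redesign as a shift in the linear equations of the short-term variables. From a fixed menu, they choose the shift with the best worst-case gain over the candidates. They leave optimization over richer design spaces, and randomized validation of the recommendation, to future work.

Their guarantee is that the chosen redesign does no harm. It may still fall well short of the best one, because graphs that fit the same data can rank redesigns differently. More records of the same kind cannot settle the ranking. The guarantee also relies on faithfulness and error-free independence tests.

A pilot of modified programs supplies new information. The obvious pilot tests each of the $n$ levers separately, and needs on the order of $n^2/\varepsilon^2$ participants to evaluate all their combinations to accuracy $\varepsilon$. This raises our question: *how much of that cost does a causal model save when its graph is uncertain?*

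### 1.1. Contributions

The table summarizes our results under the assumptions of Section 3. Scale parameters and the confidence level are held fixed, and $\widetilde O$ hides a logarithmic factor.

| What is known | Sufficient pilot size | Worst-case lower bound |
|---|---|---|
| $M$ candidate graphs, no hidden confounding | $O(\varepsilon^{-2}\log M)$ | $\Omega(\varepsilon^{-2}\log M)$ |
| No candidate list, no hidden confounding | $\widetilde O(n/\varepsilon^2)$ | $\Omega(n/\varepsilon^2)$ |
| No list, confounding within known clusters of size at most $s$ | $\widetilde O(ns/\varepsilon^2)$ | $\Omega(ns/\varepsilon^2)$ |

- *A pilot size free of dimension.* Theorem 1 estimates the long-term effects of all levers together, at a cost logarithmic in the number of candidate graphs. It assumes nothing about degrees, path lengths or minimum edge strength.
- *The value of causal sufficiency.* Theorems 2 and 3 show that ruling out hidden confounders among the short-term variables saves a factor of $n$, up to logarithms, even when the graph is dense and entirely unknown.
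- *The role of iteration.* A single-cycle pilot can require $\Omega(M)$ participants where an iterated pilot needs $O(\log M)$. Proposition 1 gives a polynomial-time pilot with few cycles when inputs are exact, there is no confounding, and the coefficient matrix has norm below one.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 give the upper bounds, Section 6 the lower bounds, and Section 7 the limitations. Proofs are in the Appendix.

## 2. Literature Review

Three lines of work bear on our question.

*Surrogates and effects under graph uncertainty.* Athey et al. (2025) forecast the long-term effect of a given treatment with a surrogate index. Maathuis et al. (2009) compute the effects compatible with a Markov equivalence class. Anderer et al. (2026) use both ideas for redesign, and we adopt their model of a modification. Representing causal orders by Cholesky factors is standard (see Raskutti and Uhler 2018).

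*Choosing interventions with an unknown graph.* Eberhardt et al. (2005) count the experiments needed to recover a graph. Zhang et al. (2021) count the shift interventions needed to match a target mean in a noiseless setting. Zhang et al. (2023) develop Bayesian active learning for that matching problem. Our first phase is also a matching problem, for which we prove a finite-sample bound independent of dimension.

Causal bandits (Lattimore et al. 2016) seek the best intervention directly. Lu et al. (2021) obtain logarithmic dependence on graph size for trees and related classes, with a single reward-generating variable and effects bounded away from zero. Feng et al. (2023) prove an $\Omega(n/\varepsilon^2)$ lower bound for atomic interventions in binary models, even with the observational law known. Yan and Tajer (2024) treat unknown linear models with interventions that change edge weights, and their regret grows exponentially with path length. These intervention models differ from ours. We know of no earlier $\log M$ bound for arbitrary candidate graphs and combined shifts, and no earlier version of the $ns/\varepsilon^2$ rate.

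*Learning from matrix–vector products.* A pilot reveals noisy products with a matrix, whereas redesign requires a product with its transpose. Lack of transpose access is costly in general (Halikias et al. 2026, Dereziński et al. 2026). Amsel et al. (2025) approximate a matrix from a finite family using exact products on both sides. Our products are one-sided and noisy.

We borrow weighted elimination from Littlestone and Warmuth (1994), splitting queries from Dasgupta (2005), and the exponential-moment analysis of tempered weights from Zhang (2006). Our confounded lower bound adapts the hypercube argument for linear bandits (Dani et al. 2008).

## 3. Problem Setup

Let $\mathbf X$ be the baseline covariates and $\mathbf S\in\mathbb R^n$ the short-term variables. Let $Y$ be the long-term outcome, or a fixed weighted sum of several. A *modification* is a vector $\delta\ge0$, and we call its coordinates *levers*. For a participant in the modified program,

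$$\mathbf S=a(\mathbf X)+B\mathbf S+\delta+U,\qquad Y=a_Y(\mathbf X)+b^\top\mathbf S+U_Y. \tag{1}$$

The current program is $\delta=0$. Write

$$A=(I-B)^{-1},\qquad \Omega=\operatorname{Cov}(U),\qquad \Sigma=A\Omega A^\top,\qquad \Gamma=A^\top b.$$

The long-term gain from $\delta$ is $\Gamma^\top\delta$. Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive universal constants.

Cost and feasibility constraints define a compact subset $\mathcal D$ of the unit ball. The *regret* of $\hat\delta\in\mathcal D$ is $\max_{\delta\in\mathcal D}\Gamma^\top(\delta-\hat\delta)$. If $\|\hat\Gamma-\Gamma\|\le\varepsilon$, then maximizing $\hat\Gamma^\top\delta$ has regret at most $2\varepsilon$ for every such $\mathcal D$ simultaneously. We state upper bounds for estimating $\Gamma$ and lower bounds for regret.

### 3.1. Assumptions

**Assumption 1 (Linear Mechanisms and Surrogacy).** Equation (1) holds, and $B$ is strictly lower triangular in some ordering of the variables, called a *causal order*. The variables $\mathbf X,U,U_Y$ are independent, $U$ and $U_Y$ are centered, and their laws do not depend on $\delta$.

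**Assumption 2 (Confounding Clusters).** The matrix $\Omega$ is block diagonal with respect to a known partition of the variables into clusters of size at most $s$.

Causal sufficiency gives $s=1$. Taking $s=n$ allows arbitrary correlation among the short-term errors.

**Assumption 3 (Scale and Tails).** For known $\kappa,\sigma\ge1$, we have $\kappa^{-1}I\preceq\Omega\preceq I$ and

$$\mathbb E\exp(z^\top\Omega^{-1/2}U)\le\exp(\sigma^2\|z\|^2/2)\quad\text{for all }z.$$

The outcome is scaled so that $b^\top\Sigma b=1$.

Suppose $s=1$ and $\Sigma_{jj}=1$ for all $j$. Then $\Omega_{jj}$ is a residual variance, so it lies between $1/(\Sigma^{-1})_{jj}$ and $1$. We can therefore take $\kappa$ to be the largest variance inflation factor. The condition number of $\Sigma$ may be much larger.

### 3.2. Existing Data and Pilots

The original experiment supplies an estimate $\hat\Sigma$, and the observational sample supplies $\hat b$. These inputs are *$\zeta$-accurate* if

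$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\zeta,\qquad \|\Sigma^{1/2}(\hat b-b)\|\le\zeta.$$

With linear covariate terms and Gaussian errors of bounded variance, least squares achieves this from $O((n+\dim\mathbf X)/\zeta^2)$ records, by standard covariance bounds (Vershynin 2018). We treat the inputs as fixed.

A *trial* at $\delta\ge0$, with $\|\delta\|\le1$, enrolls two new participants with the same covariates. One receives the modified program and the other the current one. The *response* is the difference of their short-term variables,

$$A\delta+A(U-U'),$$

where $U'$ is an independent copy of $U$. A *cycle* is a batch of trials chosen before any of their responses is seen. Later cycles may depend on earlier ones. Our pilots never record $Y$.

## 4. Learning the Best Redesign from Candidate Graphs

### 4.1. Background: From Short-Term Responses to Long-Term Gains

Trials measure $A\delta$, while the target is $A^\top b$. The identity $\Sigma=A\Omega A^\top$ connects the two:

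$$\Gamma=\Omega^{-1}x^*,\qquad\text{where}\quad Ax^*=\Sigma b\quad\text{and}\quad\Omega^{-1}=A^\top\Sigma^{-1}A. \tag{2}$$

The vector $\Sigma b$ is the covariance of $\mathbf S$ with $Y$ given $\mathbf X$. Thus $x^*$ is the signed modification that moves participants toward the short-term profile of those who do well later. Our pilot first searches for $x^*$. It then learns how the block-diagonal matrix $\Omega^{-1}$ acts on this one vector.

We multiply each response by $\hat\Sigma^{-1/2}$ and call the result $y$. The mean of $y$ and the target profile are, respectively,

$$F_\star\delta\quad\text{with}\quad F_\star=\hat\Sigma^{-1/2}A,\qquad\text{and}\qquad v=\hat\Sigma^{1/2}\hat b/\|\hat\Sigma^{1/2}\hat b\|.$$

For an order $\pi$, let $\hat R_\pi$ be the Cholesky factor of $\hat\Sigma$ that is lower triangular in that order. The matrix $Q_\pi=\hat\Sigma^{-1/2}\hat R_\pi$ is orthogonal. Our candidates for $F_\star$ have the form

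$$F=Q_\pi K,\qquad K\text{ block diagonal with singular values in }[1,\sqrt\kappa]. \tag{3}$$

When $s=1$ and a list of orders is given, we use one candidate for each order. Its $K$ is diagonal, with entries $1/(\hat R_\pi)_{jj}$ clipped to $[1,\sqrt\kappa]$.

The next lemma is the source of the dimension-free bound. However the candidates are weighted, there is a variant on which they either disagree substantially or agree that it hits the target.

**Lemma 1 (Disagreement or Success).** *Let $\|v\|=1$, $0<\rho\le1/8$ and $\gamma=1/(100\kappa)$. Let $w$ be any probability distribution on $M$ matrices of size $n\times n$ with singular values in $[1,\sqrt\kappa]$. In time polynomial in $n$, $M$ and $\log(1/\rho)$, one can compute $x$ with $\|x\|\le2$ satisfying at least one of the following:*

*(a) For every $y$, $\;w\{F:\|Fx-y\|>\rho\}\ge\gamma$.*

*(b) $w\{F:\|Fx-v\|\le11\rho\}>1-\gamma$.*

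Running times are in real arithmetic, with standard matrix factorizations counted at polynomial cost.

### 4.2. The STEER Algorithm

Write $x=x^+-x^-$ for the positive and negative parts of $x$. Testing these separately keeps all modifications nonnegative. For a cluster $J$, let $x_J$ be $x$ with the coordinates outside $J$ set to zero.

**Algorithm 1: STEER**

**Input:** $M$ candidates of the form (3), the target $v$, accuracy $\varepsilon$, and failure probability $\alpha$.

**Output:** $\hat\Gamma$.

**Initialization:** The loss of $F$ on a trial $(\delta,y)$ is $\|y-F\delta\|^2$. Set

$$\rho=\frac{\varepsilon}{50\kappa},\quad \gamma=\frac1{100\kappa},\quad \eta=\frac1{32\sigma^2},\quad k=\Big\lceil\frac{32}{\eta\rho^2}\Big\rceil,\quad T=\Big\lceil\frac{16}{\gamma}\log\frac{3M}{\alpha}\Big\rceil.$$

1. **Steering.** For $t=1,\dots,T$:
   - Set $w_t(F)\propto\exp(-\eta\cdot\text{total loss of }F\text{ so far})$.
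   - Obtain $x_t$ by applying Lemma 1 to $w_t$.
   - Run one cycle with $k$ trials at $x_t^+/2$ and $k$ trials at $x_t^-/2$.
2. **Selection.** Let $\hat x$ be any $x_t$ within $24\rho$ of more than half of $x_1,\dots,x_T$. If there is none, take $\hat x=x_1$.
3. **Calibration.** Run $\lceil8k\log(3M/\alpha)\rceil$ trials with independently drawn modifications. For each cluster and each sign, draw $\hat x_J^\pm/\|\hat x_J\|$ with probability $\|\hat x_J\|^2/8$. Otherwise draw $0$. Let $\hat F$ minimize the total loss on these trials.
4. **Return.** If $s=1$, return $\hat\Gamma=\hat F^\top\hat F\hat x$. If $s>1$, run $\lceil ks\log(6n/\alpha)\rceil$ further trials at each coordinate vector $e_j$, with average $\bar y_j$. Return $\hat\Gamma_j=\langle\bar y_j,\hat F\hat x_J\rangle$, where $J$ is the cluster of $j$.

**Theorem 1 (Pilot Size with Candidate Graphs).** *Suppose Assumptions 1–3 hold with $s=1$, and a given list of $M$ orders contains a causal order. Let $\varepsilon,\alpha\in(0,1/2]$, and let the inputs be $\zeta$-accurate with*

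$$\zeta\le\frac{c\,\varepsilon}{\kappa^2\log(2n)}. \tag{4}$$

*Then STEER satisfies $\|\hat\Gamma-\Gamma\|\le\varepsilon$ with probability at least $1-\alpha$. It uses at most*

$$C\sigma^2\kappa^3\,\frac{\log(M/\alpha)}{\varepsilon^2}\ \text{ trials, in at most }\ C\kappa\log(M/\alpha)\ \text{ cycles}.$$

*Its running time is polynomial in $n$, $M$ and the number of trials.*

Whenever the output of COMB-PC contains the true graph, taking one topological order from each graph gives a suitable list. For example, if the unresolved edges form a single tree, then $M\le n$. With $\kappa$ and $\sigma$ fixed, $O(\varepsilon^{-2}\log n)$ trials then optimize over all feasible combinations of the $n$ levers.

## 5. Redesign without a Candidate List

### 5.1. Unknown Graphs and Hidden Confounding

Because the cost is logarithmic in the list size, we can afford to include every order. This removes the need for independence tests and faithfulness. To allow confounding, we also let $K$ in (3) range over a finite net.

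**Theorem 2 (Pilot Size with an Unknown Graph).** *Suppose Assumptions 1–3 hold, $\varepsilon,\alpha\in(0,1/2]$, and the inputs satisfy (4). There is a candidate family, requiring no knowledge of the graph, for which STEER satisfies $\|\hat\Gamma-\Gamma\|\le\varepsilon$ with probability at least $1-\alpha$. It uses at most*

$$C\sigma^2\kappa^3\,\frac{ns}{\varepsilon^2}\log\frac{n\kappa}{\varepsilon\alpha}\ \text{ trials, in at most }\ C\kappa ns\log\frac{n\kappa}{\varepsilon\alpha}\ \text{ cycles}.$$

The family is exponentially large, so this theorem bounds the information required and does not give an efficient algorithm.

### 5.2. Few Cycles under Moderate Propagation

When effects weaken as they propagate, equation (2) can be solved by direct feedback. Each cycle adjusts the levers in proportion to the gap between the observed response and $\Sigma b$.

**Proposition 1 (A Polynomial-Time Pilot).** *Suppose Assumptions 1–3 hold with $s=1$, that $\Sigma$ and $b$ are known, and that $\|B\|\le\beta$ for a known $\beta<1$. For $\varepsilon\in(0,1/2]$, a polynomial-time pilot achieves $\mathbb E\|\hat\Gamma-\Gamma\|^2\le\varepsilon^2$ with at most $C_\beta\kappa^2n/\varepsilon^2$ trials in at most $C_\beta\log(\kappa/\varepsilon)$ cycles. The constant $C_\beta$ depends only on $\beta$.*

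Edges between survey waves need not count toward $\|B\|$. One can use $\Sigma$ to regress each wave on the earlier ones and apply the proposition to the residuals. This leaves $\Omega$ and $\Gamma$ unchanged and keeps only the within-wave coefficients.

## 6. Limits on Any Pilot

**Theorem 3 (Lower Bounds).** *Let $0<\varepsilon\le1/32$. Each family below satisfies Assumptions 1–3 with Gaussian errors and $\kappa=6$. Its members give the same law to the existing data. The conclusions hold even if that law is known and the pilot observes $Y$ immediately.*

*(i) For every $m\ge1$, there is a family of $M=2^m$ Markov equivalent graphs, with $n=2m$, $s=1$ and $\|B\|\le1/2$, together with a feasible set, such that every pilot with at most $c\,\varepsilon^{-2}\log M$ trials has regret above $\varepsilon$ with probability at least $1/7$ under some member.*

*(ii) For every $n\ge2$ and $1\le s\le n$, there is a family of at most $2^{n/2}$ models for which the same conclusion holds for every pilot with at most $c\,ns/\varepsilon^2$ trials. For $s\ge3$, the models share a known causal order.*

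*(iii) For every even $n$, there is a list of $M=n$ Markov equivalent graphs with $s=1$ such that every single-cycle pilot with at most $M/16$ trials has regret above $1/5$ with probability at least $1/4$ under some member. The feasible set is $\{e_1,\dots,e_n\}$.*

Part (i) matches Theorem 1, and it matches Proposition 1 for $\beta\ge1/2$. Part (ii) matches Theorem 2 up to its logarithm.

Part (ii) also shows that Theorem 1 does not follow from counting hypotheses alone. At $s=n$, it gives a list of fully specified models that requires $\Omega(n\varepsilon^{-2}\log M)$ trials. The factor $n$ disappears in Theorem 1 because $\Omega$ is diagonal in (2).

## 7. Discussion and Conclusions

In the linear model, uncertainty about the graph need not force a conservative redesign. Short-term pilots recover a nearly optimal design for all cost and feasibility constraints at once. The results also separate two benefits of causal modeling. Up to logarithms, excluding hidden confounding reduces the required pilot from $n^2$ to $n$. Causal discovery reduces it further, to the logarithm of the number of surviving graphs.

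The scope is limited in three ways. We assume surrogacy and linearity throughout. The rates rely on a Euclidean budget that permits variants to combine levers. Optimality is in the worst case over lists, with $\kappa$ and $\sigma$ fixed, and the constants are not tuned for field use.

The main open question is whether the rate of Theorem 2 can be reached in few cycles and polynomial time without a bound on $\|B\|$.

## Appendix. Proofs

Throughout, $L=\sqrt\kappa$.

**Proof of Lemma 1.** Let $\bar F=\mathbb E_wF$ and $V=\mathbb E_w(F-\bar F)^\top(F-\bar F)$.

*Case 1: $\|V\|>1/16$.* Let $x$ be a unit top eigenvector of $V$, and fix $y$. If $\|y\|>L+\rho$, every candidate has $\|Fx-y\|>\rho$. Otherwise,

$$\frac1{16}<\mathbb E_w\|Fx-y\|^2\le\rho^2+(2L+\rho)^2\,w\{\|Fx-y\|>\rho\}.$$

The last weight is at least $(3/64)/(17L/8)^2=3/(289\kappa)\ge\gamma$. So (a) holds.

*Case 2: $\|V\|\le1/16$.* For every $z$,

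$$\|\bar Fz\|^2=\mathbb E_w\|Fz\|^2-z^\top Vz\ge\tfrac{15}{16}\|z\|^2.$$

Hence the square matrix $\bar F$ is invertible. For any $r$, setting $z=\bar F^{-1}r$ gives $\mathbb E_w\|Fz-r\|^2=z^\top Vz\le\|r\|^2/15$. By Markov's inequality,

$$w\{\|F\bar F^{-1}r-r\|>\|r\|/2\}\le4/15. \tag{5}$$

Call $y$ a *consensus* for $x$ if $y=F'x$ for some candidate $F'$ and $w\{\|Fx-y\|\le2\rho\}>1-\gamma$. Pairwise comparisons find a consensus if there is one.

A vector with no consensus satisfies (a). Indeed, if a ball of radius $\rho$ carried weight above $1-\gamma$, any candidate value in that ball would be a consensus.

Start from $z_0=0$, with consensus $y_0=0$. Given $z_i$ with consensus $y_i$, put

$$r_i=v-y_i,\qquad z_{i+1}=z_i+\bar F^{-1}r_i.$$

By (5), candidates of total weight at least $1-\gamma-4/15>1/2$ satisfy

$$\|Fz_{i+1}-v\|\le2\rho+\|r_i\|/2. \tag{6}$$

If $z_{i+1}$ has no consensus, return it. Otherwise let $y_{i+1}$ be a consensus. Some candidate satisfies both (6) and $\|Fz_{i+1}-y_{i+1}\|\le2\rho$, so

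$$\|r_{i+1}\|\le4\rho+\|r_i\|/2.$$

Induction gives $\|r_i\|\le\min\{1,\,8\rho+2^{-i}\}$. For any candidate satisfying (6), $\|z_{i+1}\|\le\|Fz_{i+1}\|\le2$. If the process reaches $i=\lceil\log_2(1/\rho)\rceil$ with a consensus, then $\|r_i\|\le9\rho$ and $z_i$ satisfies (b). □

For Theorems 1 and 2, take $\rho$ from Algorithm 1 and set $\omega=\rho/(400L)$.

The family for Theorem 2 consists of all $Q_\pi K$, where $\pi$ is any order and $K$ belongs to a maximal $(\omega/2)$-separated subset of the matrices allowed in (3). These matrices lie in a ball of radius $L$ in a normed space of dimension at most $ns$. Comparing volumes gives

$$\log M\le n\log n+ns\log(1+4L/\omega)\le Cns\log(n\kappa/\varepsilon). \tag{7}$$

**Lemma 2 (An Accurate Candidate).** *Under the hypotheses of either theorem, some candidate $F_0$ satisfies*

$$\|F_\star-F_0\|\le\omega,\qquad\|\Gamma-F_0^\top v\|\le\kappa\rho.$$

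*Moreover, each trial gives $y=F_\star\delta+\xi$, with $\mathbb E e^{z^\top\xi}\le e^{2\sigma^2\|z\|^2}$ for all $z$.*

**Proof of Lemma 2.** Choose $c$ in (4) small enough that $\zeta\le1/4$. Let $\pi$ be a causal order used in the family, and take all Cholesky factors in that order.

The factor $R_\Omega$ of $\Omega$ is block diagonal, by uniqueness of the factorization. Its inverse $K$ has singular values in $[1,L]$. The factor of $\Sigma$ is $R=AR_\Omega$. Setting $G=R^{-1}\hat R_\pi$, we obtain

$$F_\star=Q_\pi G^{-1}K.$$

Here $G$ is the Cholesky factor of $I+Z=R^{-1}\hat\Sigma R^{-\top}$, and $\|Z\|\le\zeta$.

We use the logarithmic Cholesky perturbation bound (cf. Drmač et al. 1994), and include its proof. Let $G_t$ be the factor of $I+tZ$. Differentiation gives

$$G_t'=G_t\,\Phi(G_t^{-1}ZG_t^{-\top}),$$

where $\Phi$ keeps the strict lower triangle and half the diagonal. Repeated bisection splits the strict lower triangle into $\lceil\log_2n\rceil$ layers. Each layer consists of submatrices with disjoint rows and disjoint columns. Therefore $\|\Phi(E)\|\le(\lceil\log_2n\rceil+1/2)\|E\|$ for every matrix $E$. Since $\|G_t\|,\|G_t^{-1}\|\le\sqrt2$, integration and (4) yield

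$$\|G^{-1}-I\|\le C\zeta\log(2n)\le\omega/(2L).$$

Thus $\|F_\star-Q_\pi K\|\le\omega/2$.

In Theorem 2, the net contains a matrix within $\omega/2$ of $K$. In Theorem 1, $K$ is diagonal and $1/(\hat R_\pi)_{jj}=K_{jj}(G^{-1})_{jj}$. This is within $\omega/2$ of $K_{jj}$, and clipping cannot increase the distance. Either way, we obtain $F_0$ with $\|F_\star-F_0\|\le\omega$.

Next, $\Gamma=F_\star^\top v_\star$ for $v_\star=\hat\Sigma^{1/2}b$. Input accuracy gives

$$\big|\|v_\star\|-1\big|\le\zeta,\qquad\|\hat\Sigma^{1/2}\hat b-v_\star\|\le\zeta\sqrt{1+\zeta}.$$

Hence $\|v-v_\star\|\le4\zeta$, and $\|\Gamma-F_0^\top v\|\le2\omega+4L\zeta\le\kappa\rho$.

Finally, $\xi=\hat\Sigma^{-1/2}A(U-U')$ and $\|\hat\Sigma^{-1/2}A\Omega^{1/2}\|^2\le2$. Assumption 3 gives the stated bound. □

**Proof of Theorems 1 and 2.**

*Step 1: one trial.* Fix $\delta$ with $\|\delta\|\le1$. Let $\ell$ denote the loss and put $d=(F-F_0)\delta$. Then

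$$\ell(F)-\ell(F_0)=\|d\|^2-2\langle d,(F_\star-F_0)\delta\rangle-2\langle d,\xi\rangle\ge\tfrac12\|d\|^2-2\omega^2-2\langle d,\xi\rangle.$$

For $0<\eta'\le\eta$, we have $8\sigma^2\eta'^2\le\eta'/4$. Lemma 2 therefore gives

$$\mathbb E\,e^{-\eta'(\ell(F)-\ell(F_0))}\le\exp\big(2\eta'\omega^2-\eta'\|d\|^2/4\big). \tag{8}$$

*Step 2: steering.* Let $\Lambda_t(F)$ be the total loss after $t$ cycles, and define

$$\Psi_t=\sum_F e^{-\eta(\Lambda_t(F)-\Lambda_t(F_0))}.$$

Then $\Psi_0=M$ and $\Psi_t\ge1$. Let $\chi_t$ be the indicator that $w_t\{\|(F-F_0)x_t\|>\rho\}\ge\gamma$. It is determined before cycle $t$.

Over the $2k$ trials of that cycle, the values $\|d\|^2$ sum to at least $k\|(F-F_0)x_t\|^2/8$. Also $32\le k\eta\rho^2\le33$, so $4k\eta\omega^2\le\gamma/8$. By (8),

$$\mathbb E[\Psi_t\mid\text{past}]\le\Psi_{t-1}\,e^{\gamma/8}\,\mathbb E_{w_t}e^{-\|(F-F_0)x_t\|^2/\rho^2}\le\Psi_{t-1}\,e^{\gamma/8-\gamma\chi_t/2}.$$

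The last step uses $1-\gamma(1-e^{-1})\le e^{-\gamma/2}$. Iterating and using $\Psi_T\ge1$,

$$\mathbb E\exp\Big(\frac\gamma2\sum_t\chi_t-\frac{\gamma T}8\Big)\le M.$$

With probability at least $1-\alpha/3$, it follows that

$$\sum_t\chi_t\le\frac T4+\frac2\gamma\log\frac{3M}\alpha\le\frac{3T}8.$$

If $\chi_t=0$, alternative (a) of Lemma 1 fails at $y=F_0x_t$, so (b) holds. Two sets of weight above $1-\gamma$ must intersect. Hence some $Fx_t$ is within $\rho$ of $F_0x_t$ and within $11\rho$ of $v$. Writing $x^\circ=F_0^{-1}v$, we get

$$\|x_t-x^\circ\|\le\|F_0x_t-v\|\le12\rho.$$

This holds for more than half of the cycles. Each such $x_t$ qualifies in the selection step, and every qualifying vector is within $24\rho$ of one of them. Thus $\|\hat x-x^\circ\|\le36\rho$.

Let $H=F_0^\top F_0$. It is block diagonal, has norm at most $\kappa$, and satisfies $Hx^\circ=F_0^\top v$. By Lemma 2,

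$$\|H\hat x-\Gamma\|\le37\kappa\rho. \tag{9}$$

*Step 3: calibration.* Condition on $\hat x$. The sampling probabilities sum to at most one because $\|\hat x\|\le2$. Define

$$D(F)=\sum_J\|(F-F_0)\hat x_J\|^2.$$

Under the calibration design, $\mathbb E\|d\|^2\ge D(F)/16$, and always $\|d\|^2\le4\kappa$.

Apply (8) with $\eta'=\eta/\kappa$, and average over the design using $e^{-u}\le1-u/2$ on $[0,1]$. If $D(F)>\kappa\rho^2$, then

$$\mathbb E\,e^{-\eta'(\ell(F)-\ell(F_0))}\le\exp\big(2\eta'\omega^2-\eta'D(F)/128\big)\le e^{-\eta\rho^2/256}\le e^{-1/(8k)}.$$

By independence and Markov's inequality, such an $F$ has total loss at most that of $F_0$ with probability at most $\alpha/(3M)$. So, with probability at least $1-\alpha/3$,

$$D(\hat F)\le\kappa\rho^2. \tag{10}$$

*Step 4: the estimate when $s=1$.* Both $\hat F^\top\hat F$ and $H$ are diagonal. Their $j$th entries differ by

$$\big|\|\hat Fe_j\|^2-\|F_0e_j\|^2\big|\le2L\|(\hat F-F_0)e_j\|.$$

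By (10), $\|\hat\Gamma-H\hat x\|\le2L\sqrt{D(\hat F)}\le2\kappa\rho$.

*Step 5: the estimate when $s>1$.* For $j\in J$, block diagonality gives $(H\hat x)_j=\langle F_0e_j,F_0\hat x_J\rangle$. Write $\bar y_j=F_\star e_j+\bar\xi_j$. Then

$$\hat\Gamma_j-(H\hat x)_j=\langle F_0e_j,(\hat F-F_0)\hat x_J\rangle+\langle(F_\star-F_0)e_j,\hat F\hat x_J\rangle+\langle\bar\xi_j,\hat F\hat x_J\rangle.$$

View each term as a vector indexed by $j$, and sum squares cluster by cluster. The first has norm at most $L\sqrt{D(\hat F)}\le\kappa\rho$. The second has norm at most $\omega L\|\hat x\|\le\kappa\rho$.

For the third, condition on $\hat x$ and $\hat F$. A sub-Gaussian tail bound and a union bound show that, with probability at least $1-\alpha/3$,

$$\langle\bar\xi_j,\hat F\hat x_J\rangle^2\le\frac{8\sigma^2\kappa\|\hat x_J\|^2}{ks}\qquad\text{for all }j.$$

These bounds sum to at most $32\sigma^2\kappa/k\le\kappa\rho^2$. Hence $\|\hat\Gamma-H\hat x\|\le3\kappa\rho$.

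*Step 6: conclusion.* Combining either case with (9) gives $\|\hat\Gamma-\Gamma\|\le40\kappa\rho\le\varepsilon$ with probability at least $1-\alpha$.

There are at most $T+2$ cycles. Since $k\le C\sigma^2\kappa^2/\varepsilon^2$, steering and calibration use at most $C\sigma^2\kappa^3\varepsilon^{-2}\log(M/\alpha)$ trials. Together with the running time in Lemma 1, this proves Theorem 1. Substituting (7), and adding the $n\lceil ks\log(6n/\alpha)\rceil$ final trials when $s>1$, proves Theorem 2. □

**Proof of Proposition 1.** We apply a projected Richardson iteration to (2). The solution lies in the unit ball, because

$$\|x^*\|^2=\Gamma^\top\Omega^2\Gamma\le\Gamma^\top\Omega\Gamma=b^\top\Sigma b=1.$$

Writing $z=(I-B)Az$ shows that $\langle z,Az\rangle\ge(1-\beta)\|Az\|^2$ and $\|Az\|\ge\|z\|/2$. Consequently,

$$\|I-(1-\beta)A\|\le q:=\sqrt{1-(1-\beta)^2/4}.$$

Start at $x_0=0$. In cycle $t\ge0$, run $k_t=\lceil4n/((1-q)q^{t+1})\rceil$ trials at each of $x_t^+$ and $x_t^-$. Let $\hat\mu_t$ be the difference of the two average untransformed responses. Given the past, it has mean $Ax_t$ and covariance $4\Sigma/k_t$. Also $\operatorname{tr}\Sigma\le n/(1-\beta)^2$.

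Let $x_{t+1}$ be the projection of $x_t+(1-\beta)(\Sigma b-\hat\mu_t)$ onto the unit ball. Then

$$\mathbb E\|x_{t+1}-x^*\|^2\le q^2\,\mathbb E\|x_t-x^*\|^2+4n/k_t.$$

Induction gives $\mathbb E\|x_t-x^*\|^2\le q^t$. Stop at the first $T$ with $q^T\le\varepsilon^2/(2\kappa^2)$.

Since $\Sigma^{-1}A=(I-B)^\top\Omega^{-1}$, we have $(\Sigma^{-1}A)_{jj}=1/\Omega_{jj}$. In one more cycle, run $k'=\lceil16\kappa/\varepsilon^2\rceil$ trials at each $e_j$. Let $\hat h_j$ be $e_j^\top\Sigma^{-1}$ times their average response. This estimate is unbiased for $1/\Omega_{jj}$, is independent of $x_T$, and has variance $2(\Sigma^{-1})_{jj}/k'\le8\kappa/k'$.

For $\hat\Gamma_j=\hat h_j(x_T)_j$, we conclude that

$$\mathbb E\|\hat\Gamma-\Gamma\|^2\le\kappa^2q^T+8\kappa/k'\le\varepsilon^2.$$

Summing the geometric batch sizes gives the stated counts. □

**Proof of Theorem 3.** In each family, choose intercepts so that the existing arms have the same means under every member. The members share $\Sigma$, $b$ and the law of $U_Y$. The existing data therefore have a common law, and $Y$ adds no information given $\mathbf S$. We grant the analyst the baseline mean, so that a trial is an observation from $\mathcal N(A\delta,\Sigma)$.

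Parts (i) and (ii) use Assouad's method (Tsybakov 2009). Take $m$ disjoint pairs of levers and models indexed by $u\in\{1,2\}^m$. Let $\mathcal D$ consist of the designs that set one lever in each pair to $1/\sqrt m$ and all other levers to zero. Suppose that:

- Under $u$, the effect of lever $u_i$ of pair $i$ exceeds that of its partner by $\theta/\sqrt m$.
- Flipping $u_i$ changes $\Sigma^{-1/2}A\delta$ by a vector of squared norm at most $\lambda\|\delta_{(i)}\|^2$, where $\delta_{(i)}$ is the restriction of $\delta$ to pair $i$.

Regret is then $\theta f$, where $f$ is the fraction of pairs chosen wrongly. Let $u^i$ be $u$ with coordinate $i$ flipped. For any adaptive pilot with at most $N$ trials, the chain rule gives

$$\sum_i\mathrm{KL}(P_u\,\|\,P_{u^i})\le\lambda N/2.$$

Average over a uniform $u$ and apply the inequalities of Pinsker and Jensen. If $N\le m/\lambda$, then

$$\mathbb Ef\ge\tfrac12\Big(1-\sqrt{\lambda N/(4m)}\Big)\ge\tfrac14.$$

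Since $f\le1$, we get $P(f>1/8)\ge1/7$. It remains to construct families with $\theta\ge8\varepsilon$ and $m/\lambda$ of the required order.

*(i)* Let the pairs be independent, with unit variances and within-pair correlation $r=16\varepsilon\le1/2$. In model $u$, variable $u_i$ causes its partner with coefficient $r$. These graphs are Markov equivalent, and the error variances are $1$ and $1-r^2$.

Set every $b_j=1/\sqrt{2m(1+r)}$. Then $b^\top\Sigma b=1$ and $\theta=r/\sqrt{2(1+r)}\ge8\varepsilon$. A flip changes the mean of a pair with doses $(\delta_1,\delta_2)$ by $\pm r(-\delta_2,\delta_1)$. Since $\|\Sigma^{-1}\|\le2$, we can take $\lambda=2r^2$. This gives $m/\lambda=m/(512\varepsilon^2)$.

*(ii)* For $s\le2$, use (i) with $m=\lfloor n/2\rfloor$, adding an isolated variable if needed.

For $s\ge3$, form $g=\lfloor n/s\rfloor$ clusters, each with one hub and $p=\lfloor(s-1)/2\rfloor$ pairs. Thus $m=gp$. All remaining variables are isolated. In model $u$, variable $u_i$ of pair $i$ points to its hub with coefficient $4\varepsilon/\sqrt p$, and $B$ has no other nonzero entries. Then $A=I+B$ and $\|B\|=4\varepsilon\le1/8$. Placing the hubs last gives a common causal order.

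Set $\Omega=(I-B)(I-B)^\top/4$. This matrix is block diagonal, has eigenvalues in $[1/6,1]$, and gives $\Sigma=I/4$ for every $u$. Let $b$ equal $2/\sqrt g$ at the hubs and zero elsewhere. Then $b^\top\Sigma b=1$ and $\theta=8\varepsilon$.

A flip changes one hub's mean by $\pm4\varepsilon(\delta_1-\delta_2)/\sqrt p$, so we can take $\lambda=128\varepsilon^2/p$. Since $g\ge n/(2s)$ and $p\ge s/4$,

$$\frac m\lambda=\frac{gp^2}{128\varepsilon^2}\ge\frac{ns}{4096\varepsilon^2}.$$

*(iii)* Let $\Sigma=(I+\mathbf 1\mathbf 1^\top)/2$ and $b=\mathbf 1/\sqrt{n(n+1)/2}$. Every order gives a complete DAG. The variable in position $j$ has coefficient $1/j$ on each predecessor and error variance $(j+1)/(2j)\in(1/2,1]$.

Every variable has covariance $h=\sqrt{(n+1)/(2n)}$ with $b^\top\mathbf S$. The lever in position $j$ therefore has effect

$$\frac{\operatorname{Cov}(b^\top\mathbf S,U_j)}{\operatorname{Var}(U_j)}=\frac{h/j}{(j+1)/(2j)}=\frac{2h}{j+1}.$$

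The first lever is best, by a margin of at least $h/3>1/5$.

Split the variables into $n/2$ pairs. For each pair, list the two orders that place it first and leave the other variables in a fixed order. Column $j$ of $A$ equals $\operatorname{Cov}(\mathbf S,U_j)/\operatorname{Var}(U_j)$, so the two models for pair $i$ differ only in that pair's columns. Because $\|\Sigma^{-1/2}A\|^2\le2$, their values of $\Sigma^{-1/2}A\delta$ are at squared distance at most $8\|\delta_{(i)}\|^2$.

A single-cycle design, even a randomized one, does not depend on the true model. Hence some pair has $\mathbb E\sum\|\delta_{(i)}\|^2\le2N/n$, where the sum is over trials. The divergence between its two models is at most $8N/n\le1/2$, so their total variation distance is at most $1/2$. They have different best levers. Under one of them, the best lever is therefore missed with probability at least $1/4$. □
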